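# The Price of Equal Weights in High-dimensional Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Feature-weighted clustering is asked to do two things in high dimensions: learn from a sample size logarithmic in the number $p$ of features, and give equal weights to equally important features. The Ordered Weighted $\ell_1$ (OWL) penalty was brought into $k$-means to deliver both. We prove that no method can do so in general, and we determine the trade-off.

For bounded data, any procedure that reliably ties exchangeable features can be forced to return uniform weights, and to incur constant excess risk, unless $n\gtrsim p^2/\sqrt{\log p}$. In a Gaussian model with $s$ relevant features, the minimax error of weights that preserve all ties with probability $1-\alpha$ is, up to absolute constants,
$$\frac1{\sqrt n}\left(\sqrt{\log(p/\alpha)}+s\,\frac{\log^{3/4}(1/\alpha)}{\log^{1/4}(s/\alpha)}\right).$$
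We also find the price of approximate ties, up to logarithmic factors, for every tolerance and every number of exceptions. Even a one percent improvement on the worst-case spread of unpenalized estimates costs a power of $p$. With three separated levels of importance, $O(\log p)$ observations suffice, whereas every fixed OWL penalty needs order $p^2$.

## 1 Introduction

The features of high-dimensional data contribute unevenly to its cluster structure. A standard response is to learn one weight per feature along with the partition (Huang et al., 2005; Witten and Tibshirani, 2010), and to read the weights as measures of importance.

Chakraborty et al. (2023) set two goals for such a method. Equally important features should receive equal weights, and the error should depend on the dimension only through $\sqrt{\log p/n}$, as it does for the Lasso. They proposed an OWL penalty on the weights, gave an excess risk bound for the second goal, and supported the first by simulation. They left the model-selection properties open.

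The first goal has a long history in regression, where OSCAR (Bondell and Reich, 2008) and SLOPE (Bogdan et al., 2015) produce exact ties. Figueiredo and Nowak (2016) show that OWL ties nearly identical covariates. Bogdan et al. (2022) characterize when SLOPE recovers a given pattern, and Hejný et al. (2023) study its limiting pattern in fixed dimension. Ke et al. (2015) recover groups of equal coefficients when distinct values are well separated. These results concern particular estimators and do not say what a guarantee of ties must cost. Caraker et al. (2026) prove an impossibility result for complete rankings of collinear features, which is a different requirement.

We therefore ask, *($Q_1$) "Can any method meet both goals?"* If it cannot, *($Q_2$) "How much accuracy must be given up for a prescribed degree of equality?"*

For zeros the answer is familiar: giving zero weight to every irrelevant feature costs a factor $\sqrt{\log p}$. Ties turn out to cost a polynomial factor. Our contributions are the following.

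- Theorem 1 gives the minimax error under exact tie preservation, up to absolute constants. The lower bound holds for all procedures, even when the cluster labels are revealed. The rule of Section 3 attains it.
- Theorem 2 answers $Q_2$ up to logarithmic factors, when tied weights may differ by $\eta$ and fewer than $t$ pairs may violate even this.
- Theorem 3 answers $Q_1$ in the negative for the weighted $k$-means risk, with any number of clusters.
- Proposition 1 shows that when the levels are few and the two goals are compatible, OWL needs exponentially more data than necessary.

**A Motivating Example** Arrange the features in $p/2$ pairs of twins, with importances on a ladder whose rungs are much closer than the noise level. The top and bottom of the ladder are easy to tell apart. But weights that distinguish them must change between two adjacent rungs. There the data barely indicate which of the four features are twins, so the change is likely to break a tie.

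This heuristic is not quite right, because a procedure can search the whole ladder for a place where the noise has opened an unusually wide gap. The exponent $1/4$ in our rate measures exactly what this search gains.

## 2 Background and Preliminaries

**Notations** We write $[m]=\{1,\dots,m\}$. The letters $c,C$ and the symbols $\lesssim,\asymp$ refer to positive absolute constants. The standard normal density is $\phi$, and its upper tail is $Q$. We use $Q(x)\le\frac12e^{-x^2/2}$ for $x\ge0$.

**Weighted $k$-means** For centroids $\Theta=\{\theta_1,\dots,\theta_k\}$, weights $w$ in the probability simplex and $\beta\ge1$, the risk is
$$R(\Theta,w)=\mathbb E\min_{j\in[k]}\sum_{\ell=1}^p w_\ell^\beta(x_\ell-\theta_{j\ell})^2 .$$
Two features are *exchangeable* if swapping them leaves the law of $x$ unchanged.

**The OWL norm** For $0\le\lambda_1\le\dots\le\lambda_p$, let $\Omega_\lambda(w)=\sum_\ell\lambda_\ell w_{(\ell)}$, where $w_{(1)}\le\dots\le w_{(p)}$. Given within-cluster variances $D_\ell$, OWL-$k$-means updates its weights by minimizing
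$$\sum_\ell w_\ell^\beta D_\ell+\Omega_\lambda(w)\tag{1}$$
over the simplex.

**Pooling and rounding** There are two simple ways to create ties. The first goes back to the gap test of Tukey (1949). Suppose that all importances are estimated within $\epsilon$. Sort the estimates, cut at gaps larger than $2\epsilon$, and average each block. This *sort-and-pool* rule never separates equal importances. Its error is at most $4K\epsilon$ if there are $K$ distinct values, and it recovers the groups if these values are more than $4\epsilon$ apart.

The second way is to round to a randomly shifted grid, as in replicable learning (Impagliazzo et al., 2022). Lower bounds for replicability (Hopkins et al., 2024) concern two runs that cannot see each other. They do not directly apply here, since our procedures see both members of a tied pair.

## 3 Gap-Pooled Feature Weights

Let $Y_1,\dots,Y_p$ be importance scores with unit noise level. We divide the score axis into long windows and place one cut in each, preferring locations far from all scores.

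**Algorithm 1** Gap pooling

**Input:** scores $Y$, threshold $b$, window length $W$, kernel $f:\mathbb R\to[0,1]$.

**Step 1:** Discard the features with $Y_\ell\le b$.

**Step 2:** For $j=1,2,\dots$, draw a cut $\tau_j$ from $I_j=[b+jW,\,b+(j+1)W)$ with density proportional to $\prod_{\ell:\,Y_\ell>b}f(Y_\ell-\tau)$. If this product integrates to zero, choose any point of $I_j$.

**Output:** $\hat w_\ell$ is the largest cut below $Y_\ell$, or $0$ if there is none.

We use two kernels, each with a width parameter $g$:
$$f_0(y)=\mathbf 1\{|y|>g\},\qquad f_1(y)=\mathbf 1\{|y|>g\}\exp\!\big(-g^2e^{-|y|/g}\big).\tag{2}$$
With $f_0$, the cut is a random point far from every score. This is optimal when there are few levels of importance.

When the levels are crowded, the useful gaps are rare accidents of the noise. The extra factor in $f_1$ steers the cut away from gaps with many scores nearby. We show that the cut is then repelled from the *unobserved* importances, even at scales below the noise level.

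Choosing a cut by a product of soft exclusion factors resembles the construction of symmetric tilings by Braverman and Minzer (2021). Their gaps come from uniformly random positions, whereas our importances are arbitrary.

## 4 Theoretical Properties

All proofs are in the appendix. The sharp rates are stated in the following model.

**Assumption 1.** *The observations are $x_i=z_i\mu+\xi_i$ for $i\in[n]$, with labels $z_i\in\{\pm1\}$ and independent $\xi_i\sim\mathcal N(0,I_p)$.*

The importance of feature $\ell$, in units of the standard error $n^{-1/2}$, is $a_\ell=\sqrt n\,|\mu_\ell|$. Its score is
$$Y_\ell=\Big|n^{-1/2}\sum_i z_ix_{i\ell}\Big|=|a_\ell+Z_\ell|,\qquad Z\sim\mathcal N(0,I_p).$$
A *rule* $\hat w$ is any possibly randomized function of the observations and the labels. We report weights on the scale of $a$; a strictly monotone transformation does not affect exact ties.

Revealing the labels only strengthens the lower bounds. The upper bounds use only the scores. They therefore hold without labels whenever the partition can be recovered exactly, after adding the probability that recovery fails. Ndaoud (2022) determines when exact recovery is possible.

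Let $\mathcal A(s,K)$ be the set of $\mu$ for which $a$ has at most $s$ nonzero entries, taking at most $K$ distinct nonzero values. The number of violated ties at tolerance $\eta\ge0$ is
$$V_\eta=\#\{\ell<\ell':\ a_\ell=a_{\ell'},\ |\hat w_\ell-\hat w_{\ell'}|>\eta\}.$$

**Definition 1.** *A rule has accuracy $r$ on a class if $\mathbb P(\|\hat w-a\|_\infty\le r)\ge3/4$ throughout the class.*

- *$r_\alpha(s,K)$ is the infimum of the accuracies on $\mathcal A(s,K)$ of rules that satisfy $\mathbb P(V_0=0)\ge1-\alpha$ on that class.*
- *$\bar r(s,\eta,t)$ is the infimum of the accuracies on $\mathcal A(s,s)$ of rules that satisfy $\mathbb P(V_\eta<t)\ge3/4$ on that class.*

With no requirement on ties, the scores themselves have accuracy $O(\sqrt{\log p})$.

### 4.1 Exact ties

The lower bounds for exact ties rest on the following lemma, which involves no loss function.

**Lemma 1.** *Consider an exponential family with densities $e^{\theta y-\Lambda(\theta)}$, $\theta\in\mathbb R$, where $\Lambda''\le1$. Let $K\ge2$ and $m\ge1$ be integers, let $0<\alpha\le1/20$, and put*
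$$H=\log(m/\alpha),\qquad h=c_*\min\Big\{\sqrt H,\ \big(mH^3/\log K\big)^{1/4}\Big\},$$
*where $c_*$ is a sufficiently small absolute constant. A ladder assigns the parameters $h,2h,\dots,Kh$ to $K(m+1)$ independent features, using each value $m+1$ times.*

*Suppose that on every ladder a rule preserves all ties with probability at least $1-\alpha$. Then on some ladder it gives the same weight to all $K(m+1)$ features with probability at least $1/2$.*

**Theorem 1.** *Grant Assumption 1. For $3\le s\le p$ and $0<\alpha\le1/20$,*
$$r_\alpha(s,s)\asymp\sqrt{\log(p/\alpha)}+s\,\frac{\log^{3/4}(1/\alpha)}{\log^{1/4}(s/\alpha)}.\tag{3}$$
*If $1\le K\le s/(2\log s)$, then*
$$r_\alpha(s,K)\asymp\sqrt{\log(p/\alpha)}+K\sqrt{\log\frac{s}{K\alpha}}.\tag{4}$$
*Algorithm 1 attains both rates. With probability at least $1-\alpha$, it also gives zero weight to every irrelevant feature.*

For fixed $\alpha$, estimating all $|\mu_\ell|$ to constant precision while preserving ties thus takes
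$$n\asymp\log p+s^2/\sqrt{\log s}$$
observations, against $\log p$ without ties. For comparison with the second term of (3), random rounding gives $s/\alpha$ and sort-and-pool gives $s\sqrt{\log(p/\alpha)}$.

### 4.2 Approximate ties

One might hope that the price disappears if weights need only be similar, or if some pairs may be exempted.

**Theorem 2.** *Grant Assumption 1. For $3\le s\le p$, $\eta\ge0$ and $t\ge1$, put*
$$M=\min\Big\{\frac{s}{\sqrt t},\ \frac{s^2e^{-\eta^2/4}}{t}\Big\}.$$
*Then*
$$\frac{1+M}{\log^{14}p}\lesssim\bar r(s,\eta,t)\lesssim(1+M)\sqrt{\log p}.$$

Taking $s=p$ and $t=1$ gives three phases.

**Corollary 1.** *For fixed $\rho\ge0$, as $p\to\infty$,*
$$\bar r\big(p,\sqrt{\rho\log p},1\big)=\begin{cases}p^{1+o(1)},&\rho\le4,\\ p^{2-\rho/4+o(1)},&4<\rho<8,\\ p^{o(1)},&\rho\ge8.\end{cases}$$

In the worst case, the unpenalized scores of equally important features spread over $(1+o(1))\sqrt{8\log p}$. Guaranteeing a spread smaller by any fixed percentage therefore costs a power of $p$. Reducing it by a factor $\sqrt2$ already costs the same power as exact equality.

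**Other models** The $s$-dependent lower bounds in Theorems 1 and 2 use a fixed support and nonnegative means. They transfer to two other settings.

- *Correlated features.* Noise with common correlation $\varrho\in[0,1)$ can be simulated from independent noise of variance $1-\varrho$. The bounds then hold in units of $\sqrt{(1-\varrho)/n}$.
- *Regression.* Consider linear regression with standard Gaussian noise, in which some $s$ columns form a matrix of squared operator norm at most $\kappa n$. For coefficients supported there, the response can be simulated from the coefficients plus $\mathcal N(0,I/(\kappa n))$ noise. The bounds hold in units of $(\kappa n)^{-1/2}$, for OSCAR, SLOPE and every other estimator.

### 4.3 Consequences for weighted $k$-means

**Theorem 3.** *Let $k\ge1$, $\beta\ge1$, and let $p\ge4$ be even. Consider a procedure that maps $n$ i.i.d. observations to $(\hat\Theta,\hat w)$. Suppose that for every distribution on $[0,9k^{3/2}]^p$, with probability at least $0.95$, it gives equal weights to all exchangeable pairs of features. Let*
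$$1\le T\le \frac{c\,p}{\sqrt n\,\log^{1/4}p}.$$
*Then there is a distribution on this cube with the following two properties.*

1. *With probability at least $1/2$, $\hat w$ is uniform and $R(\hat\Theta,\hat w)\ge p^{1-\beta}/(10T)$.*
2. *Some $(\Theta^*,w^*)$ with $\|w^*\|_\infty\le2/p$ has $R(\Theta^*,w^*)\le2^{\beta+1}e^{-T}p^{1-\beta}$.*

The distribution has $k$ well-separated clusters, and every OWL norm of $w^*$ is at most twice that of the uniform vector. So the obstacle is neither a difficult partition nor an extreme competitor.

If $n=o(p^2/\sqrt{\log p})$, the ratio of the two risks is unbounded. Taking $\beta=1$ and $T=8$ gives excess risk at least $1/100$ whenever $n\le cp^2/\sqrt{\log p}$. Without the requirement on ties, empirical risk minimization has excess risk $O(\sqrt{\log p/n})$ on this cube for fixed $k$. That bound follows from the contraction inequality of Maurer (2016), as in Chakraborty et al. (2023). The two goals are therefore incompatible.

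They become compatible when there are few levels, as (4) shows. The OWL penalty does not exploit this. Consider Gaussian clusters with independent features of within-cluster variances $v_\ell\in\{1,2,3\}$. At the true partition, the $D_\ell$ are independent and distributed as $v_\ell\chi^2_N/N$, where $N=n-k$.

**Proposition 1.** *Let $p\ge8$, $N\ge C$, $\beta\ge1$, and let $\lambda$ be any deterministic sequence. Suppose that for every $v\in\{1,2,3\}^p$, with probability at least $3/4$, some minimizer of (1) satisfies $w_\ell>w_{\ell'}\iff v_\ell<v_{\ell'}$ for all $\ell,\ell'$. Then $N\ge cp^2$.*

Sort-and-pool with $\epsilon=1/5$ recovers every such pattern once $N\ge C\log p$.

## 5 Conclusions

Guaranteeing zero weights for irrelevant features has a logarithmic cost, but guaranteeing equal weights for equally important features has a polynomial one. Up to logarithms, the cost of exact ties is the number of distinct levels of importance. A method that promises both ties and Lasso-like accuracy must therefore restrict the importances, for example by assuming few or well-separated levels.

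Our bounds are worst-case statements, and two logarithmic gaps remain. One is in Theorem 2. The other is the range $s/(2\log s)<K<s$ in Theorem 1, where monotonicity in $K$ determines the rate only up to logarithmic factors.

# Appendix

## A Proofs from Section 4

In the Gaussian model, write $\tilde Y_\ell=a_\ell+Z_\ell$. For the lower bounds we take $\mu\ge0$. Then $\tilde Y$ is sufficient, so a rule is a randomized function of $\tilde Y$.

### A.1 Proof of Lemma 1

Put $g=H/(50h)$ and $J=\lceil g/h\rceil$. For small $c_*$ we have $h\le g$ and $J\le50g^2$. Moreover, both $g$ and
$$\frac{mJg^2}{\log K}\ge\frac{50mg^4}{H\log K}$$
exceed any prescribed constant.

We draw a random ladder. Fix one feature at each level, called its *anchor*. Give each level $m$ further *slots*, and assign the remaining features to the slots by a uniformly random bijection. Let $y_\sigma$ be the observation in slot $\sigma$, and let $e_j=\Lambda'(jh)$ be the mean at level $j$.

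Since $\Lambda''\le1$, we have $0\le e_{j+1}-e_j\le h$. For the same reason, an observation is more than $g$ from its mean with probability at most $2e^{-g^2/2}$. Call such a slot *displaced*.

Let $\mathcal D$ consist of the observations, indexed by feature, and the rule's randomness. Given $\mathcal D$, exchanging the occupants of a slot $\sigma$ at level $j$ and a slot $\sigma'$ at level $j'$ multiplies the posterior probability of the assignment by
$$\exp\{h(j'-j)(y_\sigma-y_{\sigma'})\}.\tag{5}$$

**Step 1: no block has many displaced slots.** The *blocks* are the sets of levels $\{j,\dots,j+J-1\}\cap[K]$ and $\{j-J+1,\dots,j\}\cap[K]$, for $j\in[K]$. Let $F$ be the largest fraction of displaced slots in a block.

There are at most $K$ blocks of full length. In each, the number $X$ of displaced slots satisfies $\mathbb Ee^{g^2X/2}\le3^{mJ}$. There are at most $2J$ shorter blocks. We use the exponential moment for the full blocks and sum expectations for the others:
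$$\mathbb EF\le\frac{2\log K}{mJg^2}+\frac{2\log3}{g^2}+4Je^{-g^2/2}\le\frac1{80}.$$

**Step 2: the rule cannot locate a badly displaced level.** Let $\sigma,\sigma'$ lie at levels $j\le j'$. By (5), for every $u$,
$$\mathbb P(y_\sigma>u\ge y_{\sigma'}\mid\mathcal D)\le\mathbb P(y_{\sigma'}>u\ge y_\sigma\mid\mathcal D).$$
Hence $\mathbb P(y_\sigma>u\mid\mathcal D)\le\mathbb P(y_{\sigma'}>u\mid\mathcal D)$.

Take $u=e_j+2g$ and average over the slots $\sigma'$ of the block starting at $j$. All means in that block are at most $e_j+g$, so $\mathbb P(y_\sigma>e_j+2g\mid\mathcal D)\le\mathbb E[F\mid\mathcal D]$. The block ending at $j$ treats the lower tail. Thus, for all slots,
$$\mathbb P(|y_\sigma-e_j|>2g\mid\mathcal D)\le2\,\mathbb E[F\mid\mathcal D].$$

Call level $j$ *regular* if more than half of its slots satisfy $|y_\sigma-e_j|\le2g$. By Markov's inequality, any $\mathcal D$-measurable level is irregular with probability at most $4\mathbb EF\le1/20$.

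**Step 3: switching.** Let $\hat\jmath$ be the first $j$ for which the anchors of levels $j$ and $j+1$ receive different weights, with $\hat\jmath=1$ if there is none. It is $\mathcal D$-measurable. Let $\mathcal G$ be the event that all ties are preserved, the anchor weights are not all equal, and levels $\hat\jmath$ and $\hat\jmath+1$ are regular.

Fix $\mathcal D$ and an assignment in $\mathcal G$. At least $m^2/4$ exchanges between these two levels have $|y_\sigma-y_{\sigma'}|\le h+4g\le5g$. By (5), each multiplies the posterior probability by at least $e^{-5gh}=(\alpha/m)^{1/10}$.

After such an exchange, exactly two features have a weight different from their anchor's. So the new assignment violates a tie, and it determines the exchange that produced it. Summing over assignments and averaging over $\mathcal D$ gives
$$\alpha\ge\frac{m^2}{4}\Big(\frac\alpha m\Big)^{1/10}\mathbb P(\mathcal G).$$
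Therefore $\mathbb P(\mathcal G)\le4\alpha^{9/10}\le0.28$. The weights are nonconstant with probability at most $\alpha+2/20+0.28<1/2$. This holds on average over ladders, and hence for one of them. ∎

### A.2 Proof of Theorem 1: lower bounds

Let $P_0$ be the law under $a=0$. Let $P_1$ be the law when one uniformly chosen coordinate equals $u$, where $u^2=\log(1+p/(4\alpha))$. Then
$$\chi^2(P_1\|P_0)=(e^{u^2}-1)/p=1/(4\alpha).$$
The weights are nonconstant with $P_0$-probability at most $\alpha$. By Cauchy–Schwarz, they are nonconstant with $P_1$-probability at most $\alpha+1/2<3/4$. Constant weights have error at least $u/2$, which gives the term $\sqrt{\log(p/\alpha)}$. This term dominates when $s=3$ or $K=1$.

For the other terms, apply Lemma 1 to the family $\mathcal N(\theta,1)$, and set all features outside the ladder to zero. Constant weights on a ladder with $K'$ levels have error at least $(K'-1)h/2$.

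- For (3), take $K'=\lfloor s/2\rfloor$ and $m=1$. Then $h\asymp\log^{3/4}(1/\alpha)/\log^{1/4}(s/\alpha)$.
- For (4), take $K'=K$ and $m=\lfloor s/K\rfloor-1$. Then $m\ge s/(3K)\gtrsim\log K$, so $h\asymp\sqrt{\log(s/(K\alpha))}$. ∎

### A.3 A property of the kernel $f_1$

Let $\omega(x)=e^{-|x|/g}$ and $\psi(x)=\mathbb Ef_1(x+Z)$, where $Z\sim\mathcal N(0,1)$. Let $U$ have density $f_1(y)\phi(y-x)/\psi(x)$. Let $q(x)$ be the probability that $U$ and $x$ have opposite signs, with $q(0)=1/2$. Since $f_1$ is even, $q\le1/2$.

**Lemma 2.** *Let $g\ge3$ and $C_0=e^{10}$. For all $x\in\mathbb R$ and $1/g\le u\le g$,*
$$e^{-10g^2\omega(x)}\le\psi(x)\le e^{-g^2\omega(x)/4},\tag{6}$$
$$\psi(x+u)\,\psi(x-u)\ge\psi(x)^2\big(1+q(x)e^{gu}\big)e^{-C_0u^2\omega(x)}.\tag{7}$$

*Proof.* By symmetry, assume $x\ge0$. We use the following fact twice. If $X$ has density proportional to $\phi(y-x)$ times a nondecreasing function, then $X$ stochastically dominates $x+Z$, and so
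$$\mathbb Ee^{-X/g}\le\mathbb Ee^{-(x+Z)/g}\le2\omega(x).\tag{8}$$

*Lower bound in (6).* Condition on $x+Z>g$. Jensen's inequality and (8) give $\psi(x)\ge Q(g-x)e^{-2g^2\omega(x)}$. If $x\le2g$, then $-\log Q(g-x)\le g^2\le e^2g^2\omega(x)$. If $x>2g$, then $-\log Q(g-x)\le2Q(x/2)\le\omega(x)$. Finally, $e^2+2<10$.

*Upper bound in (6).* Put $v=g^2\omega(x)\in[0,g^2]$ and $\pi_0=\mathbb P(|Z|>g)\le e^{-g^2/2}$. When $|Z|\le g$ we have $\omega(x+Z)\ge\omega(x)/e$. Hence $\psi(x)\le\pi_0+(1-\pi_0)e^{-v/e}$. The logarithm of the right side is convex in $v$, vanishes at $0$, and is at most $-g^2/4$ at $v=g^2$. It is therefore at most $-v/4$.

*Inequality (7) for $x\le10g$.* Let $U'$ be an independent copy of $U$. Shifting the Gaussian density gives
$$\frac{\psi(x+u)\psi(x-u)}{\psi(x)^2}=e^{-u^2}\,\mathbb E\cosh\big(u(U-U')\big).$$
With probability $2q(1-q)\ge q$ the two copies have opposite signs, and then $|U-U'|\ge2g$. Now use $\cosh(2gu)-1\ge e^{gu}$, valid for $gu\ge1$, together with $C_0\omega(x)\ge1$.

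*Inequality (7) for $x>10g$.* Put $\delta=\mathbb P(U<x/2)\ge q(x)$. Since $\psi(x)\ge e^{-g^2}/2$, we have $\delta\le e^{g^2-x^2/8}$. Consequently
$$\delta e^{gu}\le e^{-x^2/10}\le\omega(x)/g^2\le u^2\omega(x).$$
For $y\ge x/2$, the bound $\cosh(u/g)-1\le u^2/g^2$ gives
$$\sqrt{f_1(y+u)f_1(y-u)}\ge f_1(y)\exp(-u^2e^{-y/g}).$$
Apply Cauchy–Schwarz, then Jensen's inequality and (8) to $U$ conditioned on $U\ge x/2$:
$$\psi(x+u)\psi(x-u)\ge\psi(x)^2(1-\delta)^2e^{-4u^2\omega(x)}\ge\psi(x)^2e^{-8u^2\omega(x)}.$$
Since $1+q(x)e^{gu}\le e^{u^2\omega(x)}$, inequality (7) follows. ∎

### A.4 Proof of Theorem 1: upper bounds

Take $b=\sqrt{2\log(8p/\alpha)}$. The event $\mathcal E=\{\|Z\|_\infty\le b\}$ has probability at least $1-\alpha/8$. Let $S$ be the support of $a$. On $\mathcal E$, every retained feature lies in $S$ and has $Y_\ell=\tilde Y_\ell$, and every discarded feature has $\tilde Y_\ell\le b$.

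Call a location $\tau$ *bad* if it lies between $a_\ell$ and $\tilde Y_\ell$ for some $\ell\in S$. Suppose that $\mathcal E$ holds and no cut is bad. Then $\hat w_\ell$ is the largest cut below $a_\ell$, or zero if there is none. All ties and zeros are preserved, and $\|\hat w-a\|_\infty\le b+2W$. It remains to bound the probability of a bad cut.

Define
$$\Pi(\tau)=\prod_{\ell\in S}f(\tilde Y_\ell-\tau),\qquad T_j=\int_{I_j}\Pi,\qquad B_j=\int_{I_j}\Pi\,\mathbf 1\{\tau\text{ is bad}\}.$$
For the parameters below, on $\mathcal E$, the discarded features contribute a factor in $[1/2,1]$ to $\Pi(\tau)$ whenever $\tau\ge b+W$. Indeed, the factor is $1$ for $f_0$, and at least $\exp(-sg^2e^{-W/g})$ for $f_1$. Hence, on $\mathcal E$,
$$\mathbb P(\tau_j\text{ is bad}\mid Z)\le2B_j/T_j.\tag{9}$$

**The kernel $f_0$.** For any $K\le s$, take $g^2=2\log(2s/(K\alpha))$ and $W=12Kg$. By Markov's inequality, with probability at least $1-\alpha/2$, at most $K$ features of $S$ have $|Z_\ell|>g$. Then the set where $\Pi=0$ has length at most $4gK+2gK$, so $T_j\ge6Kg$ for all $j$. Also,
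$$\sum_j\mathbb EB_j\le s\int_{\mathbb R}Q(g+|x|)\,dx\le\frac{se^{-g^2/2}}g=\frac{K\alpha}{2g}.$$
By (9), the total failure probability is at most $\alpha/8+\alpha/2+\alpha/(6g^2)<\alpha$. This proves (4).

Put $H=\log(1/\alpha)$. With $K=s$, the same argument proves (3) when $H>c_0\log s$, for any fixed $c_0>0$.

**The kernel $f_1$.** Now let $H\le c_0\log s$, and take
$$g=(H\log s)^{1/4},\qquad W=AsH/g.$$
We choose the absolute constant $A$ large, and then $c_0$ small. The second choice makes $s$ and $g^2/H$ as large as needed. Note that $W$ has the order of the second term in (3).

Define
$$G(\tau)=\mathbb E\,\Pi(\tau)=\prod_{\ell\in S}\psi(a_\ell-\tau),\qquad N(\tau)=\sum_{\ell\in S}\omega(a_\ell-\tau),\qquad \bar q(\tau)=\sum_{\ell\in S}q(a_\ell-\tau).$$
Let $\nu_j$ be the average of $N$ over $I_j$. Since $\int\omega=2g$,
$$\sum_j\nu_j\le\bar\nu:=\frac{2gs}W=\frac{2g^2}{AH}.$$
Independence gives $\mathbb EB_j\le\int_{I_j}G\min\{1,\bar q\}$. By (6) and Jensen's inequality,
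$$\mathbb ET_j\ge We^{-10g^2\nu_j}\ge Ws^{-20/A}\ge s^{0.9}.\tag{10}$$

*Concentration of $T_j$.* Deleting the factor of feature $\ell$ changes $T_j$ by at most $\int_{I_j}(1-f_1(\tilde Y_\ell-\tau))\,d\tau$. Summed over $j$, these changes are at most $\int(1-f_1)\le4g^3$. The Efron–Stein inequality therefore gives $\sum_j\operatorname{Var}T_j\le16sg^6$. By Chebyshev's inequality, (10) and $\alpha\ge s^{-c_0}$,
$$\mathbb P\big(T_j<\tfrac12\mathbb ET_j\text{ for some }j\big)\le64g^6s^{-0.8}\le\alpha/100.$$
In view of (9), it now suffices to prove $\sum_j\mathbb EB_j/\mathbb ET_j\le\alpha/50$.

*Windows with $\nu_j\le1/40$.* We have $\psi\le1$ and
$$\psi(x)q(x)\le Q(g+|x|)\le e^{-g^2/2}\omega(x).$$
So $\mathbb EB_j\le We^{-g^2/2}\nu_j$, and (10) gives $\mathbb EB_j/\mathbb ET_j\le\nu_je^{-g^2/4}$. These windows contribute at most $g^2e^{-g^2/4}\le\alpha/100$.

*Windows with $\nu_j>1/40$.* By (6) and (10), the locations with $N(\tau)>44\nu_j$ contribute at most $e^{-g^2\nu_j}\le e^{-g^2/(1600\nu_j)}$ to the ratio.

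For the other locations, put $u=g/(88C_0\nu_j)$. Then $u\le g$. Also $gu\ge1$, because $g^2/\nu_j\ge AH/2$. Multiplying (7) over $\ell\in S$ gives
$$G(\tau+u)G(\tau-u)\ge G(\tau)^2\,\bar q(\tau)\,e^{gu-44C_0u^2\nu_j}=G(\tau)^2\,\bar q(\tau)\,e^{gu/2}.$$
This is the repulsion described in Section 3: a location that is likely to be bad has a much heavier neighbour. Using $\min\{1,\bar q\}\le\sqrt{\bar q}$, we obtain
$$G(\tau)\min\{1,\bar q(\tau)\}\le e^{-gu/4}\,\frac{G(\tau+u)+G(\tau-u)}2.$$
Since $G\le1$, the last fraction integrates over $I_j$ to at most $\mathbb ET_j+u\le2\mathbb ET_j$.

Combining the two kinds of location gives, for an absolute $c_1$ and $A\ge6/c_1$,
$$\frac{\mathbb EB_j}{\mathbb ET_j}\le3e^{-c_1g^2/\nu_j}\le3e^{-3H\bar\nu/\nu_j}\le3\alpha^3\,\frac{\nu_j}{\bar\nu}.$$
These windows contribute at most $3\alpha^3\le\alpha/100$. ∎

### A.5 Proof of Theorem 2

**Upper bound.** Put $b=\sqrt{2\log(8p)}$ and $U_\ell=(Y_\ell-b)_+$. Work on the event $\|Z\|_\infty\le b$, which has probability at least $7/8$. Then $|U_\ell-a_\ell|\le2b$, and irrelevant features have $U_\ell=0$. Equally important features satisfy
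$$|U_\ell-U_{\ell'}|\le|Z_\ell-Z_{\ell'}|\le2b.$$
Let $N(y)$ be the number of positive $U_\ell$ within $2b$ of $y$. Then $\int N\le4bs$.

*First rule.* Divide $[4b,\infty)$ into windows of length $W=4bs/\sqrt t$. Place a cut $\tau_j$ at a minimizer of $N$ in each window, so that $\sum_jN(\tau_j)\le\sqrt t$. Round each $U_\ell$ down to a cut, or to zero. Both members of a separated tie are positive and within $2b$ of a common cut. Hence $V_0\le\frac12\sum_jN(\tau_j)^2<t$. The error is at most $6b+2W$.

*Second rule.* Put $m=te^{\eta^2/4}/(4s)$ and $\mathcal B=[0,2b]\cup\{y:N(y)>m\}$. Let $\hat w_\ell$ be the length of $[0,U_\ell]\setminus\mathcal B$. The error is at most
$$4b+4bs/m=4b+16b\,s^2e^{-\eta^2/4}/t.$$
If a level has a member with $U_\ell=0$, or has more than $m$ members, then the interval spanned by its values $U_\ell$ lies in $\mathcal B$. Such a level is tied exactly.

The nonzero levels with at most $m$ members contain at most $sm/2$ pairs. Such a pair is violated only if $|Z_\ell-Z_{\ell'}|>\eta$, which has probability at most $e^{-\eta^2/4}$. By Markov's inequality, $t$ or more of these events occur with probability at most $1/8$. The better of the two rules proves the upper bound.

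**Lower bound.** Let $L=\log p$. Comparing $a=0$ with $a=(1/2,0,\dots,0)$ shows that $\bar r\ge1/4$. We may therefore assume that $p$ is large and $M\ge L^{14}$. In particular, $\eta^2\le8L$.

Put $\delta=1/L$ and $K=\lfloor M/L^9\rfloor$. Suppose that an admissible rule has accuracy $r\le K/(16L^3)$. We derive a contradiction, which proves $\bar r\gtrsim M/L^{12}$.

Draw $a_1,\dots,a_s$ independently and uniformly from $\{\delta,2\delta,\dots,K\delta\}$, and set the other entries to zero. Given the data and the rule's randomness, the $a_\ell$ remain independent. Since $\sum_j\phi(y-j\delta)\le2/\delta$,
$$\mathbb P(a_\ell=j\delta\mid\tilde Y)\ge\tfrac\delta2\,\phi(\tilde Y_\ell-j\delta),\qquad j\in[K].\tag{11}$$

For $i\in[K]$, let bin $i$ contain the features $\ell\le s$ with $\tilde Y_\ell\in[i\delta,(i+1)\delta)$. A feature falls in bin $i$ with probability
$$\frac1K\,\mathbb P\big((i-K)\delta\le Z_1<i\delta\big)\ge\frac1{3K}.$$
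Let $q_i$ be a median of the weights in bin $i$. Let $\mathcal H$ be the event that every bin has at least $s/(4K)$ features and that $|q_i-i\delta|\le K/(8L^3)$ for all $i$. This event is determined by the data and the output.

We have $s/K\ge L^9$. So with probability at least $0.9$, all bins are this large and $\|Z\|_\infty\le2\sqrt L$. In that case $\|\hat w-a\|_\infty\le r$ implies $\mathcal H$.

We show below that, on $\mathcal H$, the conditional probability of $V_\eta<t$ is at most $1/4$. The rule then meets both of its requirements with probability at most $0.35$. Admissibility requires at least $1/2$, which is the contradiction.

*Steep pairs of bins.* Call $(i,i+d)$ *steep* if $q_{i+d}-q_i>\eta$. For a steep pair, choose $\lceil s/(8K)\rceil$ features of bin $i$ with weight at most $q_i$, and equally many of bin $i+d$ with weight at least $q_{i+d}$. By (11), each has importance $(i+\lceil d/2\rceil)\delta$ with conditional probability at least $\frac\delta2\phi((d/2+1)\delta)$.

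Two such features, one from each bin, form a violated tie. The number of these violations stochastically dominates a product of two independent binomial variables, each with mean
$$\zeta_d=\Big\lceil\frac s{8K}\Big\rceil\,\frac\delta2\,\phi\big((d/2+1)\delta\big).$$
With $J'$ disjoint steep pairs of width $d$, $V_\eta$ dominates a variable with mean $J'\zeta_d^2$ and variance at most $J'(\zeta_d^2+2\zeta_d^3)$. If
$$J'\zeta_d^2\gtrsim Lt,\tag{12}$$
then Chebyshev's inequality bounds the conditional probability of $V_\eta<t$ by $C/\sqrt L\le1/4$. It remains to verify (12).

*Case 1: some pair $(i,i+1)$ is steep.* Take $J'=d=1$. Then $\zeta_1^2\gtrsim s^2/(KL)^2\ge L^{16}t$, because $K\le s/(L^9\sqrt t)$.

*Case 2: $q_{i+1}-q_i\le\eta$ for all $i$.* Take $d=\lceil\eta/\delta\rceil+1\le L^2$, so that $\eta+\delta\le d\delta\le\eta+2\delta$. Consider the $J=\lfloor(K-1)/d\rfloor\ge K/(2L^2)$ increments of $q$ along $1,1+d,1+2d,\dots$. On $\mathcal H$, their sum is at least
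$$Jd\delta-\frac K{4L^3}\ge J\eta+\frac K{4L^3}.$$
Each increment is at most $d\eta\le L^3$. So at least $K/(4L^6)$ of them are steep. Keeping those of one parity leaves $J'\ge K/(8L^6)$ disjoint steep pairs.

Since $\eta\delta\le1$, we have $\zeta_d\gtrsim se^{-\eta^2/8}/(KL)$. Therefore
$$J'\zeta_d^2\gtrsim\frac{s^2e^{-\eta^2/4}}{KL^8}\ge Lt.\qquad∎$$

### A.6 Proof of Theorem 3

Let $\Delta=8\sqrt k$ and $x=\Delta z\mathbf 1+\xi$, where $z$ is uniform on $[k]$. The coordinates $\xi_\ell\in\{\pm1\}$ are independent of each other and of $z$, with means $\tanh\gamma_\ell$ and variances $v_\ell=\cosh^{-2}\gamma_\ell$. Features with equal $\gamma_\ell$ are exchangeable.

Take $K=p/2$, $m=1$ and $\alpha=1/20$ in Lemma 1. Then $h\asymp\log^{-1/4}p$ and $h\le1$. Put $n'=\lfloor(Kh/T)^2\rfloor$, which is at least $n$ by the hypothesis on $T$. Regard the procedure as receiving $n'$ observations and ignoring the extra ones.

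The label and $\xi$ can be read off each observation. The statistics $(n')^{-1/2}\sum_i\xi_{i\ell}$ are independent and sufficient. They form an exponential family with $\theta=\sqrt{n'}\,\gamma_\ell$ and $\Lambda(\theta)=n'\log\cosh(\theta/\sqrt{n'})$, so $\Lambda''\le1$.

Lemma 1 now gives a distribution on which $\hat w$ is uniform with probability at least $1/2$. It has two features at each value $\gamma=jT'/K$, $j\in[K]$, where $T'=Kh/\sqrt{n'}$. Note that $T\le T'\le2T$ and $T'\le K$.

*The competitor.* At least $p/2$ features have $\gamma_\ell\ge T/2$, and hence $v_\ell\le4e^{-T}$. Put weight $2/p$ on $p/2$ of them, and take the cluster means as centroids. This gives property 2.

*Uniform weights.* A fraction at least $\lfloor K/T'\rfloor/K\ge1/(4T)$ of the features have $\gamma_\ell\le1$, and hence $v_\ell\ge0.4$. So the average variance $\bar v$ is at least $1/(10T)$. It remains to show that $R(\Theta,\mathbf 1/p)\ge p^{1-\beta}\bar v$ for every $\Theta$.

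Measure distances in the norm $\|\cdot\|_2/\sqrt p$. Cluster $j$ lies within distance $1$ of $\Delta j\mathbf 1$. If one of these $k$ points has no centroid within $\Delta/4$, the mean squared distance is at least $(\Delta/4-1)^2/k\ge1\ge\bar v$. Otherwise each has exactly one such centroid, which is the nearest centroid throughout its cluster. The mean squared distance is then at least the within-cluster variance $\bar v$. ∎

### A.7 Proof of Proposition 1

For $1\le i\le p-3$, take $i$ features of variance $3$, two of variance $2$, and the rest of variance $1$. Let $\bar D_v$ be the average of $D_\ell$ over the group of variance $v$, and let $D',D''$ be the two values in the middle group.

The density of $D'-D''$ is at most $C\sqrt N$, and each $\bar D_v$ has variance at most $18/N$. So with probability at least $1/2$, all $\bar D_v$ lie in $[1/2,4]$ and $|D'-D''|\ge c/\sqrt N$. Fix an outcome on which this holds and the pattern is recovered.

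Let $u_1>u_2>u_3$ be the weights of the three groups, so that $u_1\ge1/p\ge u_3$. Let $\bar\lambda_1\ge\bar\lambda_2\ge\bar\lambda_3$ be the averages of $\lambda$ over their ranks. Moving mass evenly from group $1$ to group $v$ cannot decrease (1), so
$$\beta u_v^{\beta-1}\bar D_v+\bar\lambda_v\ge\beta u_1^{\beta-1}\bar D_1+\bar\lambda_1,\qquad v=2,3.$$
The cases $v=2$ and $v=3$ give, respectively,
$$u_2^{\beta-1}\ge p^{1-\beta}/8,\qquad\bar\lambda_1-\bar\lambda_3\le4\beta p^{1-\beta}.\tag{13}$$

Moving mass between the two middle features cannot decrease (1) either. Hence
$$\lambda_{i+2}-\lambda_{i+1}\ge\beta u_2^{\beta-1}|D'-D''|\gtrsim\beta p^{1-\beta}/\sqrt N.$$
Since $\lambda$ is deterministic, this holds for all $1\le i\le p-3$ at once. For the configuration with $i=\lfloor p/2\rfloor$, summing these gaps gives $\bar\lambda_1-\bar\lambda_3\gtrsim\beta p^{2-\beta}/\sqrt N$. Comparing with (13) yields $N\gtrsim p^2$. ∎
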